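# A Sharp Noise Threshold for Type-Composition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact potential function determines the long-run behavior of players who occasionally make mistakes. This prediction is useful only if the players reach it quickly. Alimi et al. recently found a log-multinomial potential for type-composition games, where each player judges an action by the fraction of its users who share her type. Their potential is exact on a logarithmic scale.

We ask how precise the players can be before their noisy dynamics becomes slow. A revising player picks an action with probability proportional to her same-type fraction raised to the power $\beta$ (if all players are homophilic) or $-\beta$ (if all seek diversity). The threshold is exactly $\beta=1$. For $n$ players of $q$ types with arbitrary action sets, the relaxation time is at most $n/(1-\beta)$ if $\beta<1$, and this bound is asymptotically attained. At $\beta=1$ it is $O(n^2\log q)$. For every fixed $\beta>1$ it can be exponential, and no efficient algorithm approximately samples the long-run distribution unless $\mathrm{NP}=\mathrm{RP}$. This hardness holds for two homophilic types, and for a number of diversity-seeking types that depends only on $\beta$. Above the threshold, the two attitudes differ: placing $\lceil\beta(\beta+1)\rceil$ immobile players of each type at each action restores a linear relaxation time for diversity seekers, whereas no constant number does so for homophilic players.

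## 1 Introduction

A behavioral prediction for a game has two parts: where play ends up, and how long it takes to get there. For perfectly rational players, the usual prediction is a pure Nash equilibrium reached by improving moves. Which equilibrium is reached may depend heavily on the starting point. For boundedly rational players, the standard model is *logit dynamics* [7], in which better actions are chosen more often but every action has positive probability. This process has a unique long-run distribution. However, approaching it may take exponentially long.

We study this issue for the *type-composition games* of Alimi, de la Haye, Lenzner, Schierreich, Skopalik, and Wunderlich [1]. Each of $n$ players has one of $q$ types and selects an action from her own action set. Homophilic players want a large fraction of their own type at their action, and diversity-seeking players want a small one. Alimi et al. show that a sum $\Phi$ of log-multinomial coefficients is an ordinal potential, and that improving moves stop after $O(n^3\log q)$ steps.

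Their key lemma says more: $\Phi$ is an *exact* potential for the logarithm of the utility. Suppose that players choose actions with probability proportional to the power $\pm\beta$ of their same-type fraction. Then the long-run probability of a profile is proportional to a power of a product of multinomial coefficients. This raises the following question.

> For which precision $\beta$ do the players reach this distribution quickly, whatever their action sets are?

We show that they do so exactly for $\beta\le1$. At the threshold, a homophilic player chooses each action in direct proportion to the share that her type would have there.

### 1.1 Related Work

Type-composition games contain the Bakers and Millers game [4, 19] and resource selection with homophilic agents [13]. These works and [1] analyze players who make no random errors.

Our choice rule is of Luce's form [22] and is the logit rule of Blume [7] for logarithmic payoffs. Auletta et al. [3] bound the relaxation time of logit dynamics in every potential game by an exponential in the range of the potential. For our games, with action set $\mathcal A$, this gives $2|\mathcal A|\,n\,q^{\beta n}$, which is exponential for every fixed $\beta>0$. Kleer [18] studies Gibbs sampling in congestion games. Noisy segregation models have been analyzed on grids [6] and on blocks of fixed capacity [15]. The exponent one is also the familiar boundary for monopoly in growing urn processes with feedback [12].

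When homophilic players of equal type have equal action sets, our distribution is a weighted distribution on contingency tables, with log-concave weights if $\beta\le1$. Uniform tables can now be sampled efficiently [23], and Chen and Liu [11] approximately count tables and flows with log-concave weights. Those algorithms are designed for the task, whereas we analyze the process run by the players themselves.

Mixing criteria based on a matrix of worst-case pairwise influences (see [20] for a recent one) do not suit our setting. Even with two actions, one player can change the choice probabilities of all other players of her type by a constant, so such a matrix can have norm $\Theta(n)$.

We use the discrete Bochner method of Boudou, Caputo, Dai Pra, and Posta [8]. Our auxiliary operator and its sum-of-squares identity are a labelled version of theirs, and a labelled version appears in Chen, Guo, Vigoda, and Yang [10, Section 7.2]. Related matrix conditions for Boolean spins appear in [9, 14]. We pass from the auxiliary operator to the logit dynamics by the duality argument of Hörmander's $L^2$ method [17]. We also use the perturbation principle of Holley and Stroock [16]. Encoding Max-Cut by gadgets with two phases follows Sly [24].

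### 1.2 Our Contribution

We determine the worst-case behavior of the relaxation time, measured in single-player revisions. The upper bounds hold for all homophilic and all diversity-seeking games. The lower bounds hold for homophilic games with two types and for diversity-seeking games with $n$ types.

| Precision | Upper bound | Lower bound |
|---|---|---|
| $0\le\beta<1$ | $n/(1-\beta)$ | $(1-o(1))\,n/(1-\beta)$ |
| $\beta=1$ | $O(n^2\log q)$ | $\Omega(n^2)$ |
| $\beta>1$ | $O(n^2\log q)\cdot q^{(\beta-1)n}$ | $2^{(\beta-1)n}/\mathrm{poly}(n)$ |

The core of the proof is a sharp eigenvalue bound for the discrete curvature of the log-multinomial potential. It holds for every composition of an action, including those with very few players, where the entropy approximation of $\Phi$ is inaccurate.

The threshold is also computational. For every fixed $\beta>1$, approximate sampling is intractable unless $\mathrm{NP}=\mathrm{RP}$, even with three actions per player and boundedly many potential users per action. Two types suffice for homophilic players. For diversity seekers, our number of types depends on $\beta$.

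Finally, we treat the two applications of [1]. In the Bakers and Millers game, sampling is hard for large $\beta$, but $\beta(\beta+1)$ immobile bakers and millers at each location guarantee a linear relaxation time. For homophilic resource selection without a utility cap, we show that two types with equal access do not segregate if $\beta<1$ and there are many more players than resources.

## 2 Type-Composition Games with Noise

**Players and Types.** There are $n\ge2$ players, partitioned into $q\ge2$ types $T_1,\dots,T_q$. Player $i$ has type $t(i)$.

**Actions and Strategies.** Player $i$ has a finite nonempty action set $A_i$, and $\mathcal A=\bigcup_iA_i$. A player with only one action is a *resident* of that action. We assume that not all players are residents. In a profile $\mathbf s=(s_1,\dots,s_n)$, action $a$ has $n_a$ users, of whom $n_a^j$ have type $j$.

**Utilities and Potential.** The *type-balance* of player $i$ is $u_i(\mathbf s)=n_{s_i}/n_{s_i}^{t(i)}$, which is called $u_i'$ in [1]. In a *diversity-seeking* game all players maximize it, and in a *homophilic* game all players minimize it. The potential is

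$$\Phi(\mathbf s)=\sum_{a\in\mathcal A}\ln\frac{n_a!}{n_a^1!\cdots n_a^q!}.$$

Alimi et al. [1] prove that

$$\Phi(a,\mathbf s_{-i})-\Phi(\mathbf s)=\ln u_i(a,\mathbf s_{-i})-\ln u_i(\mathbf s)\qquad\text{and}\qquad 0\le\Phi\le n\ln q.\tag{1}$$

### 2.1 Logit Dynamics

Fix a *precision* $\beta\ge0$. Put $\gamma=\beta$ for diversity-seeking games and $\gamma=-\beta$ for homophilic games. In each step of the *logit dynamics*, a uniformly random player $i$ selects $a\in A_i$ with probability proportional to $u_i(a,\mathbf s_{-i})^\gamma$. By (1), she resamples her action from its conditional law under

$$\pi_\beta(\mathbf s)\propto\exp(\gamma\Phi(\mathbf s)).$$

Hence the dynamics is reversible with stationary distribution $\pi_\beta$. No other monotone weighting of the type-balance is always reversible.

**Proposition 1.** *Let $g$ be positive and monotone on the rationals $x\ge1$, and let revising players choose $a$ with probability proportional to $g(u_i(a,\mathbf s_{-i}))$. If this dynamics is reversible in every game with at most three types, then $g(x)=g(1)x^\gamma$ for some real $\gamma$.*

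*Proof.* Normalize $g(1)=1$ and fix integers $1\le k<m$. Give one action $k-1$ residents of type 1 and $m-k-1$ residents of type 3. Two further players, of types 1 and 2, each choose between this action and a private one. Detailed balance along the two orders in which they can join gives

$$g\big(\tfrac{m-1}k\big)\,g(m)=g(m-1)\,g\big(\tfrac mk\big).$$

Induction on $m$ yields $g(m/k)=g(m)/g(k)$, so $g$ is completely multiplicative on the integers. Place $k^p$ between consecutive powers of two, use monotonicity, and let $p\to\infty$. This gives $g(k)=k^\gamma$ with $\gamma=\log_2g(2)$. ∎

### 2.2 Relaxation and Mixing Times

Expectations refer to $\pi_\beta$. For a function $f$ of the profile, let $\operatorname{Var}_if$ be its conditional variance given $\mathbf s_{-i}$, and put $\mathcal E(f)=\sum_i\mathbb E[\operatorname{Var}_if]$. The *relaxation time* is the inverse spectral gap,

$$t_{\rm rel}=n\cdot\max_{f\text{ nonconstant}}\frac{\operatorname{Var}f}{\mathcal E(f)}.\tag{2}$$

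The *mixing time* $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\pi_\beta$ from every start. The transition operator is an average of orthogonal projections, so it has no negative eigenvalues. Therefore [21, Chapter 12],

$$(t_{\rm rel}-1)\ln2\le t_{\rm mix}\le\Big\lceil t_{\rm rel}\ln\frac4{\min_{\mathbf s}\pi_\beta(\mathbf s)}\Big\rceil.\tag{3}$$

## 3 The Threshold at Proportional Choice

Our main result is the following bound, which does not depend on the action sets.

**Theorem 2.** *In every homophilic and every diversity-seeking type-composition game,*

$$t_{\rm rel}\le\frac n{1-\beta}\quad\text{for }0\le\beta<1,$$

*and*

$$t_{\rm rel}\le \mathrm e\,n^2\ln q\cdot q^{\max\{\beta-1,0\}n}\quad\text{for all }\beta\ge0.$$

### 3.1 Fast Convergence

We first reduce the problem to a single action. For a set $S$ of players, let

$$w(S)=\Big(\frac{|S|!}{\prod_j|S\cap T_j|!}\Big)^{\gamma}.$$

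Define the symmetric matrix $M_S\in\mathbb R^{S\times S}$ by

$$M_S(i,i)=1,\qquad M_S(i,l)=1-\frac{w(S)\,w(S\setminus\{i,l\})}{w(S\setminus\{i\})\,w(S\setminus\{l\})}\quad(i\ne l).$$

**Lemma 3.** *Let $\delta>0$. Suppose that $M_S\succeq\delta I$ whenever $S$ is the nonempty set of users of an action in some profile. Then $\operatorname{Var}f\le\mathcal E(f)/\delta$ for all $f$.*

*Proof.* Let $W(\mathbf s)$ be the product of $w(S)$ over the user sets $S$ of all actions, so that $\pi_\beta=W/Z$ for a constant $Z$. Let $W_i$ be the same product after deleting player $i$, and $W_{il}$ the product after deleting $i$ and $l$. These functions do not depend on the actions of the deleted players. Put

$$D_ig(\mathbf s)=g(\mathbf s)-\frac1{|A_i|}\sum_{a\in A_i}g(a,\mathbf s_{-i}),\qquad \mathcal Lg=\sum_i\frac{W_i}W D_ig.$$

The $D_i$ are commuting orthogonal projections for the counting measure on profiles. Moreover, $D_i$ commutes with multiplication by any function that does not depend on $s_i$. Hence, for all $g$ and $h$,

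$$\mathbb E\Big[h\,\frac{W_i}W D_ig\Big]=\frac1Z\sum_{\mathbf s}W_i\,(D_ih)(D_ig).\tag{4}$$

Thus $\mathcal L$ is self-adjoint for $\pi_\beta$, and its kernel consists of the constants. Given $f$, we can therefore choose $g$ with $\mathcal Lg=f-\mathbb Ef$. Write $z_i=(W_i/W)D_ig$, so that $f-\mathbb Ef=\sum_iz_i$.

For $i\ne l$, let $\lambda_{il}=WW_{il}/(W_iW_l)$. The same properties of the projections give

$$\mathbb E[\lambda_{il}z_iz_l]=\frac1Z\sum_{\mathbf s}W_{il}(D_ig)(D_lg)=\frac1Z\sum_{\mathbf s}W_{il}(D_iD_lg)^2\ge0.$$

If $i$ and $l$ use different actions, then $\lambda_{il}=1$. If they use the same action, with user set $S$, then $1-\lambda_{il}=M_S(i,l)$. Applying the hypothesis to each action in each profile, we obtain

$$\operatorname{Var}f=\mathbb E\Big(\sum_iz_i\Big)^2\ge\mathbb E\Big[\sum_iz_i^2+\sum_{i\ne l}(1-\lambda_{il})z_iz_l\Big]\ge\delta\sum_i\mathbb Ez_i^2.$$

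By (4), $z_i$ is orthogonal to every function that does not depend on $s_i$. The Cauchy–Schwarz inequality now yields

$$\operatorname{Var}f=\sum_i\mathbb E[fz_i]=\sum_i\mathbb E\big[(f-\mathbb E[f\mid\mathbf s_{-i}])\,z_i\big]\le\sqrt{\mathcal E(f)}\,\sqrt{\operatorname{Var}f/\delta}.\qquad∎$$

Next, we compute the quadratic form of $M_S$. Let $|S|=m\ge2$, and let the types present in $S$ have $k_1,k_2,\dots$ members. For $z\in\mathbb R^S$, put

$$y_j=\sum_{i\in S\cap T_j}z_i,\qquad y=\sum_jy_j,\qquad P_j=\frac{y_j^2}{k_j},\qquad Q_j=\sum_{i\in S\cap T_j}z_i^2-P_j.$$

Then $P_j,Q_j\ge0$ and $\|z\|^2=\sum_j(P_j+Q_j)$. Also, $Q_j=0$ if $k_j=1$. Let $d=(1-1/m)^\gamma$, and for $\gamma>-1$ define

$$\psi(k)=k\Big(1-\big(1-\tfrac1k\big)^{1+\gamma}\Big)=(1+\gamma)\,k\int_0^{1/k}(1-x)^\gamma\,dx.\tag{5}$$

The ratio in the definition of $M_S$ is $1/d$ for players of different types and $(1-1/k_j)^\gamma/d$ for two players of type $j$. The sum of $z_iz_l$ over ordered pairs of different types is $y^2-\sum_jk_jP_j$. Over ordered pairs of distinct players of type $j$, it is $(k_j-1)P_j-Q_j$. Consequently,

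$$d\cdot z^{\top}M_Sz=(d-1)y^2+\sum_j\psi(k_j)P_j+\sum_{j:\,k_j\ge2}\big(1-\tfrac1{k_j}\big)^\gamma Q_j.\tag{6}$$

**Lemma 4.** *If $0\le\beta<1$ and $\gamma=\pm\beta$, then $M_S\succeq(1-\beta)I$ for every nonempty $S$.*

*Proof.* The case $|S|=1$ is trivial, so let $m\ge2$.

*Diversity-seeking players.* Here $\gamma=\beta$ and $d\le1$. By Cauchy–Schwarz, $y^2\le m\sum_jP_j$. So (6) gives

$$d\cdot z^\top M_Sz\ge\sum_j\big(\psi(k_j)-m(1-d)\big)P_j+\sum_{j:\,k_j\ge2}\big(1-\tfrac1{k_j}\big)^\beta Q_j.\tag{7}$$

The integrand in (5) is nonincreasing, so $\psi(k)\ge\psi(1)=1$. After division by $d$, the coefficient of $P_j$ is therefore at least

$$\frac{1-m(1-d)}d=m-(m-1)\Big(1+\frac1{m-1}\Big)^\beta\ge1-\beta,$$

by Bernoulli's inequality. The coefficient of $Q_j$ is at least $2^{-\beta}\ge1-\beta$.

*Homophilic players.* Here $\gamma=-\beta$. Put $\alpha=1-\beta$ and $\theta=d-1\ge0$. Expand $(1-x)^{-\beta}=1+\sum_{p\ge1}c_px^p$, where all $c_p\ge0$. Then

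$$\theta=\sum_{p\ge1}\frac{c_p}{m^p},\qquad\psi(k)=\alpha\Big(1+\sum_{p\ge1}\frac{c_p}{(p+1)k^p}\Big).$$

For $x\in[0,1]$ and $p\ge1$, we have $(p+1)x^p(1-x)\le\big(\frac p{p+1}\big)^p\le\frac12$. Taking $x=k/m$ and comparing the two series term by term gives

$$\psi(k)\ge\alpha\big(1+2\theta(1-k/m)\big)=\alpha d+\alpha\theta\,(1-2k/m).$$

The coefficient of $Q_j$ in (6) is at least $d$, because $k_j\le m$. Hence

$$d\,\big(z^\top M_Sz-\alpha\|z\|^2\big)\ge\theta y^2+\frac{\alpha\theta}m\sum_j(m-2k_j)P_j\ge\frac{\alpha\theta}m\Big(y^2+\sum_j(m-2k_j)P_j\Big).$$

The last bracket is a sum of squares:

$$y^2+\sum_j(m-2k_j)P_j=\sum_{j<j'}k_jk_{j'}\Big(\frac{y_j}{k_j}+\frac{y_{j'}}{k_{j'}}\Big)^2\ge0.\qquad∎$$

To reach $\beta=1$, we use the perturbation principle of [16].

**Lemma 5.** *Let $\pi,\pi'$ be positive distributions on the profiles with $c\le\pi'/\pi\le Cc$. Then the maximum in (2) for $\pi'$ is at most $C$ times the maximum for $\pi$.*

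*Proof.* The variance is the minimum of $\mathbb E(f-h)^2$ over constants $h$. Similarly, $\mathbb E[\operatorname{Var}_if]$ is its minimum over functions $h$ of $\mathbf s_{-i}$. Thus $\operatorname{Var}'f\le Cc\operatorname{Var}f$ and $\mathcal E'(f)\ge c\,\mathcal E(f)$. ∎

*Proof of Theorem 2.* Lemmas 3 and 4 give the first bound. Let $\beta_0=1-1/(n\ln q)$, which lies in $(0,1)$. For $\beta\le\beta_0$, the first bound is at most $n^2\ln q$. For $\beta>\beta_0$, compare $\pi_\beta$ with $\pi_{\beta_0}$. By (1), Lemma 5 applies with $C=\exp((\beta-\beta_0)n\ln q)=\mathrm e\,q^{(\beta-1)n}$. ∎

**Remark (Individual tastes).** Theorem 2 remains true if player $i$ multiplies the weight of action $a$ by an arbitrary constant $c_{i,a}>0$. Include these constants in $W$, $W_i$, and $W_{il}$ for the players that are not deleted. They cancel from every $\lambda_{il}$.

By (1), every profile has probability at least $|\mathcal A|^{-n}q^{-\beta n}$ under $\pi_\beta$. Thus (3) gives the following.

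**Corollary 6.** *For $\beta<1$, the mixing time is $O\big(n^2\log(q|\mathcal A|)/(1-\beta)\big)$. For all $\beta\le1$, it is $O\big(n^3\log q\,\log(q|\mathcal A|)\big)$.*

### 3.2 Matching Lower Bounds

Let $n=2h$, and let two actions be available to everyone. The game $H_n$ is homophilic, with $h$ red and $h$ blue players. The game $G_n$ is diversity-seeking, and every player has her own type.

**Theorem 7.** *Fix $\beta\ge0$ and let $n\to\infty$ through the even integers. In both $H_n$ and $G_n$:*

1. *if $\beta<1$, then $t_{\rm rel}=(1-o(1))\,n/(1-\beta)$;*
2. *if $\beta=1$, then $t_{\rm rel}=\Omega(n^2)$;*
3. *if $\beta>1$, then $t_{\rm rel}\ge2^{(\beta-1)n}/(n+1)^{2\beta}-1$.*

*Proof.* In $H_n$, let $r$ red and $b$ blue players use the first action, and put $X=r-b$. In $G_n$, let $k$ players use it, and put $X=k-h$. Counting profiles gives

$$\Pr[r,b]\propto\Big[\binom hr\binom hb\Big]^{1-\beta}\binom n{r+b}^\beta,\qquad\Pr[k]\propto\binom nk^{1-\beta}.\tag{8}$$

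Exchanging the two actions shows that $X$ is symmetric about zero. A player who switches changes $X$ by one. Hence $\mathcal E(X)\le n/4$, and $t_{\rm rel}\ge4\,\mathbb EX^2$.

*Part 1.* The ratio $\binom h{h/2+x\sqrt h}\big/\binom h{\lfloor h/2\rfloor}$ tends to $\exp(-2x^2)$ uniformly for bounded $x$, and it is $O(\exp(-x^2))$ for all $x$. By dominated convergence, $(r-h/2,\,b-h/2)/\sqrt h$ converges, with its second moments, to the Gaussian with density proportional to

$$\exp\big(-2(1-\beta)(x_1^2+x_2^2)-\beta(x_1+x_2)^2\big)=\exp\big(-(1-\beta)(x_1-x_2)^2-(x_1+x_2)^2\big).$$

In the same way, in $G_n$ the limiting density of $X/\sqrt n$ is proportional to $\exp(-2(1-\beta)x^2)$. In both games, $\mathbb EX^2\sim n/(4(1-\beta))$. The upper bound is Theorem 2.

*Part 2.* In $G_n$, the count $k$ is uniform. In $H_n$, given $r+b=m$, the count $r$ is uniform on $h+1-|m-h|$ consecutive integers. The probability of $m$ is proportional to this number times $\binom nm$, so $|m-h|\le h/2$ with probability $1-o(1)$. Thus $\mathbb EX^2=\Omega(n^2)$ in both games.

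*Part 3.* Let $f=\operatorname{sign}X$ and $p=\Pr[X=0]$. Then $\operatorname{Var}f=1-p$ and $\operatorname{Var}_if\le\Pr[X=0\mid\mathbf s_{-i}]$. Hence $t_{\rm rel}\ge1/p-1$.

In $G_n$, comparison with $k=0$ gives $p\le\binom nh^{1-\beta}$. In $H_n$, Vandermonde's identity and log-concavity give $\binom n{2r}\le(n+1)\binom hr^2$. So the weights in (8) with $r=b$ sum to at most $(n+1)^\beta\binom nh$, whereas $(r,b)=(h,0)$ has weight $\binom nh^\beta$. In both games,

$$p\le(n+1)^\beta\binom nh^{1-\beta}\le(n+1)^{2\beta}\,2^{-(\beta-1)n}.\qquad∎$$

### 3.3 Hardness Above the Threshold

An *efficient sampler* for a class of games is a randomized polynomial-time algorithm whose output is within total variation distance $1/4$ of $\pi_\beta$. The input lists all players with their types and action sets.

**Theorem 8.** *For every $\beta>1$ there is a constant $\Delta$ such that, unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient sampler for homophilic games with two types, nor for diversity-seeking games with at most $\Delta$ types. This holds even if each player has at most three actions and each action is available to at most $\Delta$ players.*

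We use the gap hardness of Max-Cut on cubic graphs [2, 5]. There is an $\varepsilon_0>0$ such that, given a cubic graph $(V,E)$ and an integer $c$, it is NP-hard to distinguish $\mathrm{OPT}\ge c$ from $\mathrm{OPT}<c-\varepsilon_0|E|$. Call a cut *bad* if it has fewer than $\mathrm{OPT}-\varepsilon_0|E|$ edges. Finding a cut that is not bad, in polynomial time and with probability at least $1/2$, implies $\mathrm{NP}=\mathrm{RP}$.

*Proof.* We first define players and actions and analyze the distribution $\nu(\mathbf s)\propto\prod_a(n_a!)^\beta$. Types are assigned at the end.

*Construction.* Let $\kappa$ and $R$ be integer constants chosen below, and put $K=\kappa R$.

- Each vertex $v$ has two actions $v_0,v_1$ and $K$ *vertex players* with action set $\{v_0,v_1\}$.
- For each edge $e=vv'$ and each $c\in\{0,1\}$, there is an action $e_c$ with $K$ residents. There are also $R$ *edge players* with action set $\{v_c,v'_c,e_c\}$.

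Each action is available to at most $K+3R$ players. Let $k_{v,c}$ be the number of vertex players at $v_c$, and put $x_{v,c}=k_{v,c}/K$. The vector $\mathbf k$ of these counts defines a cut by majority at each vertex, with ties going to side $0$.

*Weights.* Fix $\mathbf k$ and insert the edge players one at a time. An insertion at an action with $\ell$ non-edge players multiplies the weight by a factor between $\ell^\beta$ and $(\ell+3R)^\beta$. Let $Z(\mathbf k)$ be the total weight of all profiles with counts $\mathbf k$, divided by $(K!)^{\beta(|V|+2|E|)}K^{2\beta R|E|}$. Summing over the choices of the edge players gives

$$\prod_eF_e(0)^R\le Z(\mathbf k)\prod_v\binom K{k_{v,0}}^{\beta-1}\le\prod_eF_e(3/\kappa)^R,\tag{9}$$

where, for $e=vv'$,

$$F_e(\xi)=\prod_{c\in\{0,1\}}\Big((1+\xi)^\beta+(x_{v,c}+\xi)^\beta+(x_{v',c}+\xi)^\beta\Big).$$

If the vertex players at each endpoint are unanimous, then $F_e(0)$ is $4$ for a cut edge and $3$ for an uncut edge. A maximum cut therefore yields a vector $\mathbf k^*$ with $Z(\mathbf k^*)\ge3^{R|E|}(4/3)^{R\cdot\mathrm{OPT}}$.

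*Choice of constants.* Put $\varepsilon=\frac12\varepsilon_0\ln\frac43$. Call $v$ *decided* if $\min_cx_{v,c}\le\eta$. By continuity, we can fix $\eta\in(0,\frac12)$ with the following property. If $0\le\xi\le\eta$ and both endpoints of $e$ are decided, then $F_e(\xi)\le4\exp(\varepsilon)$ if $e$ is cut, and $F_e(\xi)\le3\exp(\varepsilon)$ otherwise. For every edge and every such $\xi$, we also have $F_e(\xi)\le B:=9\cdot4^\beta$.

Choose $\kappa\ge3/\eta$ with $2^{(\beta-1)\eta\kappa}\ge B^3$. An undecided vertex satisfies $\binom K{k_{v,0}}\ge2^{\eta K}$, and hence $\binom K{k_{v,0}}^{\beta-1}\ge B^{3R}$. This cancels the contribution of its three edges to the right side of (9). Thus every $\mathbf k$ satisfies

$$Z(\mathbf k)\le(3\exp(\varepsilon))^{R|E|}(4/3)^{R\cdot\mathrm{cut}(\mathbf k)}.$$

There are $(K+1)^{|V|}\le(\kappa R+1)^{|E|}$ vectors $\mathbf k$. Comparing with $\mathbf k^*$ and choosing the constant $R$ large enough, we get

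$$\nu(\text{bad cut})\le\big((\kappa R+1)\exp(-\varepsilon R)\big)^{|E|}\le\exp(-5|E|).$$

*Diversity-seeking types.* Greedily assign at most $3(K+3R)$ types so that players with a common available action have different types. Then $\pi_\beta=\nu$.

*Homophilic types.* Color all players red, and add $L=\lceil\beta(K+3R)^2\rceil$ blue residents to every action. An action with $m$ red users has weight

$$\binom{L+m}m^{-\beta}=(m!)^\beta\,L^{-\beta m}\prod_{p=1}^m\Big(1+\frac pL\Big)^{-\beta}.$$

The factors $L^{-\beta m}$ multiply to the same number in every profile, and the last product lies in $[\exp(-1),1]$. There are at most $4|E|$ actions, so $\pi_\beta\le\exp(4|E|)\,\nu$.

In both cases, a bad cut has probability at most $\exp(-|E|)\le1/4$ under $\pi_\beta$. An efficient sampler would thus avoid bad cuts with probability at least $1/2$. We may take $\Delta=3(K+3R)+L$. ∎

## 4 Applications

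We now turn to the two games that motivated [1].

### 4.1 Bakers and Millers

The Bakers and Millers game with two-sided location restrictions is the diversity-seeking game with two types. Its usual payoff is $u_i-1$, so the logit dynamics weights each location by $(1+\text{payoff})^\beta$. Theorem 2 shows that it converges quickly for $\beta\le1$. A few residents extend this to any fixed precision, for any number of types.

**Theorem 9.** *Let $\beta\ge1$. Suppose that every action of a diversity-seeking game has at least $\beta(\beta+1)$ residents of each type that has access to it. Then $t_{\rm rel}\le2n$.*

*Proof.* In every user set $S$, each type present has $k_j\ge\beta(\beta+1)$ members. Inequality (7) holds for all $\beta\ge0$. Bernoulli's inequality $(1-x)^\beta\ge1-\beta x$ gives $m(1-d)\le\beta$ and, by (5),

$$\psi(k_j)\ge(1+\beta)\Big(1-\frac\beta{2k_j}\Big)\ge\beta+\frac12.$$

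It also gives $(1-1/k_j)^\beta\ge1-\beta/k_j\ge\frac12$. All coefficients on the right of (7) are thus at least $\frac12$. Since $d\le1$, we get $M_S\succeq\frac12I$, and Lemma 3 applies. ∎

The assumption on residents cannot be dropped, even for two types.

**Proposition 10.** *There is a constant $\beta_1$ such that, for every $\beta\ge\beta_1$, the Bakers and Millers game with two-sided location restrictions has no efficient sampler unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Given a cubic graph, create a miller with locations $\{v_0,v_1\}$ for each vertex $v$. Create a baker with locations $\{v_c,v'_c\}$ for each edge $vv'$ and each $c\in\{0,1\}$. The millers define a cut. Let $U$ be its number of uncut edges, and let $b_v\le3$ be the number of bakers who share a location with miller $v$.

Every uncut edge has a baker who can reach no miller, so $\sum_v(3-b_v)\ge U$. Checking $b_v=0,1,2,3$ gives $\ln(1+b_v)\le\ln4-(3-b_v)\ln\frac43$, with equality for $b_v\ge2$. Therefore

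$$\Phi=\sum_v\ln(1+b_v)\le|V|\ln4-U\ln\tfrac43.$$

In a maximum cut, each vertex meets at most one uncut edge. Sending every baker to a miller whenever possible then attains equality. There are at most $8^{|E|}$ profiles, so a bad cut has probability at most $\big(8\,(3/4)^{\beta\varepsilon_0}\big)^{|E|}$. This is at most $1/4$ once $\beta$ exceeds a constant. ∎

### 4.2 Resource Selection with Homophilic Agents

The resource selection game of [13] with tolerance $\tau=1$, that is, without a utility cap, is the homophilic game with two types. By Theorems 2 and 7, its worst-case relaxation time for even $n$ is $(1-o(1))\,n/(1-\beta)$ below the threshold, $\Theta(n^2)$ at it, and $2^{(\beta-1)n\pm O(\log n)}$ above it.

Theorem 9 has no counterpart here. Add $\ell$ residents of each color to both actions of $H_n$. Each of the two multinomial coefficients grows by a factor between $1$ and $(n+2\ell)^{2\ell}$. By Lemma 5, the relaxation time remains exponential for all fixed $\ell$ and $\beta>1$.

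The threshold also governs segregation. Say that the two types have *equal access* if some bijection between them preserves action sets. The *dissimilarity index* of a profile is then $\mathrm{Dis}=\frac1n\sum_a|n_a^1-n_a^2|\in[0,1]$.

**Corollary 11.** *In a homophilic game with two types and equal access, for every $\beta<1$,*

$$\mathbb E[\mathrm{Dis}]\le\sqrt{\frac{|\mathcal A|}{(1-\beta)\,n}}.$$

*For $\beta=1$, the game $H_n$ has $\mathbb E[\mathrm{Dis}]=\Omega(1)$.*

*Proof.* Let $X_a=n_a^1-n_a^2$. By symmetry, $\mathbb EX_a=0$. Since $\operatorname{Var}_iX_a\le\Pr[s_i=a\mid\mathbf s_{-i}]$, Theorem 2 gives $\mathbb EX_a^2\le\mathbb E[n_a]/(1-\beta)$. The first claim follows from Cauchy–Schwarz and $\sum_an_a=n$. In $H_n$ we have $\mathrm{Dis}=2|X|/n\ge4X^2/n^2$, and the proof of Theorem 7 shows $\mathbb EX^2=\Omega(n^2)$ for $\beta=1$. ∎

## 5 Conclusion

The log-multinomial potential leads to an exact threshold for noisy play. Up to proportional choice, logit dynamics mixes in polynomial time in every homophilic and every diversity-seeking type-composition game. For any larger fixed precision, it can be exponentially slow, and its long-run distribution is hard to sample.

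Several questions remain open. We determine the relaxation time for $\beta<1$, but not whether the mixing time is $O(n\log n)$. We do not know whether the factor $\log q$ at $\beta=1$ is needed. For Bakers and Millers without residents, we locate the onset of hardness only between $1$ and a constant. Finally, our analysis does not cover a utility cap $\tau<1$, for which Proposition 1 shows that the dynamics need not be reversible.
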